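\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE \bf
Sharp Noise Gains for State Estimation of Discrete-time Nonlinear Systems under Sensor Attacks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much noise attenuation is lost when a fixed but unknown set of at most $q$ of the $p$ sensors of a discrete-time nonlinear system is arbitrarily corrupted. If every set of at least $p-2q$ sensors admits an observer with Input-to-State Stable (ISS) error, the estimator of Yang, Murguia, Kuijper and Ne\v{s}i\'{c} guarantees three times the largest gain of its observers. Under the same assumption, with fewer observers and without knowing the noise level, we lower this factor to $\sqrt{2n/(n+1)}$, where $n$ is the state dimension, by means of a convex fusion rule. No estimator does better in general: this factor is optimal for every $n$ over periodic linear plants, and $\sqrt2$ is the optimal dimension-free factor over time-invariant ones. If the observers satisfy quadratic Lyapunov inequalities with a common decay rate, a second and computationally heavier estimator attains the factor one. This follows from an exact characterization of the achievable gains when noise is measured by its discounted energy. For that criterion, a single estimator is optimal for all attacked sets at once.
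\end{abstract}

\section{Introduction}

In a networked control system, measurements travel over channels that an adversary may be able to rewrite. A state estimator must then reject unbounded false data on a few unknown channels while attenuating ordinary noise on all the others. Sensor redundancy makes the first task possible. This manuscript determines what it costs in the second.

For linear plants, it is well understood that tolerating $q$ attacked sensors requires the state to be recoverable after any $2q$ sensors are deleted \cite{Fawzi,Chong15,Nakahira}. Chong, Wakaiki and Hespanha \cite{Chong15} run observers on all sets of $p-q$ and of $p-2q$ sensors and select the most consistent estimate. Yang, Murguia, Kuijper and Ne\v{s}i\'{c} \cite{Yang18} carry this scheme over to circle-criterion observers. Their main result, \cite[Theorem 2]{Yang18}, is an ISS bound that does not depend on the attack. Its gain and overshoot constant are three times the largest ones among the observers involved. The same factor appears for general nonlinear plants in \cite[proof of Theorem 2]{Yang20}. Later work treats continuous time \cite{Chong20}, sampled measurements \cite{Gootzen} and computational cost \cite{Kim}. We know of no smaller factor for a nonlinear observer bank when the noise level is unknown.

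More is known for linear models with prior information on the noise. Mo and Murray \cite{MoMurray} compute a minimax estimator for a static model with a known noise bound by semidefinite programming. With such a bound, Jung's theorem places the minimax error within a factor $\sqrt2$ of the error after deleting $2q$ sensors; to our recollection, this comparison is also made there. Nakahira and Mo \cite{Nakahira} use a known noise bound to discard observers, and their error bounds add a fusion term to the attack-free error. Mishra et al.\ \cite{Mishra} match a Kalman filtering benchmark for time-averaged errors under Gaussian noise of known statistics.

Here we keep the setting of \cite{Yang18}, use no prior information on the noise, and prove three results.
\begin{enumerate}
\item Under the assumptions of \cite[Theorem 2]{Yang18}, the factor $3$ can be replaced by $\kappa_n=\sqrt{2n/(n+1)}$, and the observers on $p-q$ sensors can be dropped (Theorem \ref{th:fusion}). A new rule is needed, since the selection rule can lose a factor arbitrarily close to $3$. With a larger bank, our bound also adapts to the number of sensors actually attacked, and the improvement over the bound of \cite{Yang18} can then be arbitrarily large.
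\item Whatever the structure of the estimator, $\kappa_n$ cannot be lowered over periodic linear plants. No dimension-free factor below $\sqrt2$ is possible for the time-invariant class of \cite{Yang18} (Theorem \ref{th:lower}).
\item If noise is measured by its discounted energy, the optimal gain under $q$ attacks \emph{equals} the optimal attack-free gain after deleting the worst $2q$ sensors (Theorem \ref{th:exact}). Consequently, ISS gains certified by quadratic Lyapunov functions with a common decay rate are achievable under attack with no loss (Corollary \ref{co:lmi}).
\end{enumerate}

Our estimators do not try to decide which sensors are attacked. Each possible explanation of the data requires the estimate to lie in a certain ball. Any two explanations trust at least $p-2q$ common sensors, and this limits the distance between their balls. Classical results of Gr\"unbaum \cite{Grunbaum} and Kirszbraun \cite{Kirszbraun} then give one point that serves all explanations. Enlarging balls until they intersect has recently been used in Byzantine aggregation and agreement \cite{Cambus,Milentijevic}, and Kirszbraun's theorem is an established tool for building output maps of observers \cite{Marconi} and stable decoders \cite{Cohen}.

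Section II collects the geometric tools. Section III presents the fusion rule, and Section IV the matching lower bound. Section V treats quadratic criteria. Section VI concludes.

\section{Preliminaries}
\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $\|v\|_k=\max_{0\le j\le k}|v(j)|$ for a sequence $v$. For $S\subseteq\{1,\dots,p\}$, we write $S^c$ for its complement, $\card(S)$ for its cardinality, and $v_S$, $C_S$ for the entries of $v$ and the rows of $C$ indexed by $S$. The set of indices of nonzero entries of $v$ is $\supp(v)$. For a matrix $N$, $N^\dagger$ is the pseudoinverse and $\|N\|$ the spectral norm. Matrix inequalities are in the semidefinite sense. Throughout,
\begin{equation*}
\kappa_n=\sqrt{\frac{2n}{n+1}},\qquad \beta=\kappa_n^2-1=\frac{n-1}{n+1}.
\end{equation*}

\subsection{Definitions and lemmas}

\begin{definition}
An error $e$ is ISS with constants $(c,\lambda,\gamma)$ with respect to $m$, where $c>0$, $\lambda\in(0,1)$ and $\gamma\ge0$, if
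\begin{equation*}
|e(k)|\le c\lambda^k|e(0)|+\gamma\|m\|_k
\end{equation*}
for all initial conditions, all known inputs, all bounded $m$ and all $k\ge0$. We call $\gamma$ the gain.
\end{definition}

Let $x_i$ be finitely many points of a Hilbert space, $\theta$ a probability vector and $\mu=\sum_i\theta_ix_i$. For every point $x$,
\begin{align}
\sum_i\theta_i|x_i-x|^2&=|\mu-x|^2+\sum_i\theta_i|x_i-\mu|^2,\label{eq:var1}\\
\sum_i\theta_i|x_i-\mu|^2&=\frac12\sum_{i,j}\theta_i\theta_j|x_i-x_j|^2.\label{eq:var2}
\end{align}
Part (a) of the next lemma is the bound on the expansion constant of Euclidean space \cite{Grunbaum}. Part (b) is the one-point form of Kirszbraun's theorem \cite{Kirszbraun}. We include the standard argument, which gives both.

\begin{lemma}\label{le:balls}
Let $x_i\in\mathbb R^n$ and $r_i\ge0$, where $i$ ranges over any nonempty set.

(a) If $|x_i-x_j|\le r_i+r_j$ for all $i,j$, then some $z\in\mathbb R^n$ satisfies $|z-x_i|\le\kappa_nr_i$ for all $i$.

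(b) If $r_i=\|h_i\|$ for vectors $h_i$ in a Hilbert space, and $|x_i-x_j|\le\|h_i-h_j\|$ for all $i,j$, then some $z\in\mathbb R^n$ satisfies $|z-x_i|\le r_i$ for all $i$.
\end{lemma}

\begin{proof}
If some $r_i=0$, take $z=x_i$. Otherwise, by compactness of closed balls, it suffices to consider a finite family. Let $z$ minimize $\max_i|z-x_i|/r_i$, with value $t$. Then $z$ lies in the convex hull of the points attaining the maximum, since otherwise a small step towards that hull would reduce $t$. By Carath\'eodory's theorem, $z=\sum_i\theta_ix_i$ is a convex combination of at most $n+1$ such points. With $s=\sum_i\theta_ir_i^2>0$, identity (\ref{eq:var2}) gives
\begin{equation*}
t^2s=\frac12\sum_{i\ne j}\theta_i\theta_j|x_i-x_j|^2 .
\end{equation*}
In case (a), two applications of the Cauchy--Schwarz inequality yield
\begin{align*}
t^2s&\le s+\Big(\sum_i\theta_ir_i\Big)^2-2\sum_i\theta_i^2r_i^2\\
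&\le s+\Big(1-\frac2{n+1}\Big)\Big(\sum_i\theta_ir_i\Big)^2\le\kappa_n^2s .
\end{align*}
In case (b), applying (\ref{eq:var1}) and (\ref{eq:var2}) to the $h_i$ gives $t^2s\le s-\|\sum_i\theta_ih_i\|^2\le s$.
\end{proof}

\section{An observer-based estimator with a convex fusion rule}

As in \cite{Yang18}, the plant is
\begin{equation}\label{eq:plant}
\begin{split}
x^+&=Ax+Gf(Hx)+\rho,\\
y&=Cx+a+m,
\end{split}
\end{equation}
with state $x\in\mathbb R^n$, output $y\in\mathbb R^p$, bounded noise $m$ and attack $a$. The signal $\rho$ is known to the estimator. Our upper bounds hold for every sequence $\rho$, so they cover the known term $\rho(u,y)$ of \cite{Yang18}. An \emph{estimator} is any rule that produces $\hat x(k)$ from an initial guess $\hat x(0)$ and the values of $y$ and $\rho$ before time $k$. Its error is $e=\hat x-x$.

Fix an integer $q$ with $0<q<p/2$. The circle-criterion observer driven by a sensor set $S$ is
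\begin{equation}\label{eq:obs}
\begin{split}
\hat x_S^+={}&A\hat x_S+Gf\big(H\hat x_S+K_S(C_S\hat x_S-y_S)\big)\\
&+L_S(C_S\hat x_S-y_S)+\rho,
\end{split}
\end{equation}
with $\hat x_S(0)=\hat x(0)$ and error $e_S=\hat x_S-x$. The following two assumptions are made in \cite[Theorem 2]{Yang18}. The slope condition imposed there on $f$ will not be needed.

\begin{assumption}\label{as:obs}
For every $S$ with $\card(S)\ge p-2q$, there is an observer (\ref{eq:obs}) whose error, when $a_S=0$, is ISS with constants $(c_S,\lambda_S,\gamma_S)$ with respect to $m_S$.
\end{assumption}

\begin{assumption}\label{as:att}
The attack is supported in an unknown set $W$ with $\card(W)\le q$, that is, $\supp(a(k))\subseteq W$ for all $k$. It is otherwise arbitrary.
\end{assumption}

We work with a family $\mathcal W$ of candidate attacked sets, and assign a sensor set $S(W,V)$ to each pair $W,V\in\mathcal W$. Two choices are of interest.
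\begin{itemize}
\item \emph{Reduced bank.} $\mathcal W$ consists of the sets of cardinality $q$, and $S(W,V)$ of the $p-2q$ smallest indices outside $W\cup V$. This uses $\binom p{2q}$ observers, against $\binom p{2q}+\binom pq$ in \cite{Yang18}.
\item \emph{Full bank.} $\mathcal W$ consists of the sets of cardinality at most $q$, and $S(W,V)=(W\cup V)^c$.
\end{itemize}
In both cases $S(W,V)=S(V,W)$ is disjoint from $W$, and every attack allowed by Assumption \ref{as:att} is supported in some member of $\mathcal W$.

At time $k$, put $z_{WV}=\hat x_{S(W,V)}(k)$. We look for $z\in\mathbb R^n$ and, for each $W\in\mathcal W$, a probability vector $(w_{WV})_{V\in\mathcal W}$ such that, with $\mu_W=\sum_Vw_{WV}z_{WV}$,
\begin{equation}\label{eq:rule}
|z-\mu_W|^2+\beta|\mu_W|^2\le\beta\sum_Vw_{WV}|z_{WV}|^2
\end{equation}
for all $W\in\mathcal W$. The estimate is
\begin{equation}\label{eq:est}
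\hat x(k)=z,
\end{equation}
for any solution. The left side of (\ref{eq:rule}) is a convex quadratic in $(z,w)$ and the right side is linear, so this is a second-order cone feasibility problem. It involves neither the noise level nor the constants of the observers. By (\ref{eq:var1}), constraint (\ref{eq:rule}) is equivalent to
\begin{equation}\label{eq:rule2}
|z-\mu_W|^2\le\beta s_W,\quad s_W:=\sum_Vw_{WV}|z_{WV}-\mu_W|^2 .
\end{equation}

\begin{lemma}\label{le:feas}
The constraints (\ref{eq:rule}) are feasible for all values of the observer states.
\end{lemma}

\begin{proof}
If $n=1$, then $\beta=0$, and we need a common point of the intervals $\mathrm{conv}\{z_{WV}:V\in\mathcal W\}$, $W\in\mathcal W$. They intersect pairwise because $z_{WV}=z_{VW}$, so such a point exists.

Let $n\ge2$, and define $r_W(\xi)=\max_V|\xi-z_{WV}|$ for $\xi\in\mathbb R^n$. The triangle inequality through $z_{WV}=z_{VW}$ gives $|\xi-\xi'|\le r_W(\xi)+r_V(\xi')$ for all $W,V,\xi,\xi'$. Lemma \ref{le:balls}(a), with the pairs $(W,\xi)$ as indices, provides $z$ such that
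\begin{equation*}
\psi_W(\xi):=\max_V\big\{\kappa_n^2|\xi-z_{WV}|^2-|\xi-z|^2\big\}\ge0
\end{equation*}
for all $W$ and $\xi$.

Fix $W$. Since $\kappa_n>1$, the function $\psi_W$ is a maximum of finitely many strongly convex quadratics. It has a minimizer $\xi^*$, at which some convex combination of the gradients of the active quadratics vanishes. Take its coefficients as $w_{WV}$, and put $\Delta=\xi^*-\mu_W$. The vanishing of the combination reads $\xi^*-z=\kappa_n^2\Delta$, so $\mu_W-z=\beta\Delta$. Averaging the active quadratics and using (\ref{eq:var1}),
\begin{align*}
0\le\psi_W(\xi^*)&=\kappa_n^2(|\Delta|^2+s_W)-\kappa_n^4|\Delta|^2\\
&=\kappa_n^2(s_W-\beta|\Delta|^2).
\end{align*}
Hence $|z-\mu_W|^2=\beta^2|\Delta|^2\le\beta s_W$, which is (\ref{eq:rule2}).
\end{proof}

\begin{theorem}\label{th:fusion}
Consider system (\ref{eq:plant}) under Assumptions \ref{as:obs} and \ref{as:att}, and the estimator (\ref{eq:rule})--(\ref{eq:est}) with either bank. For every $W\in\mathcal W$ and $k\ge0$,
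\begin{equation}\label{eq:path}
|e(k)|\le\kappa_n\max_{V\in\mathcal W}|e_{S(W,V)}(k)| .
\end{equation}
In particular, if the attack is supported in $W\in\mathcal W$, then
\begin{equation}\label{eq:main}
|e(k)|\le\kappa_n\big(\bar c_W\bar\lambda_W^k|e(0)|+\bar\gamma_W\|m_{W^c}\|_k\big),
\end{equation}
where $\bar c_W$, $\bar\lambda_W$, $\bar\gamma_W$ are the maxima of $c_S$, $\lambda_S$, $\gamma_S$ over the sets $S=S(W,V)$, $V\in\mathcal W$.
\end{theorem}

\begin{proof}
The estimate exists by Lemma \ref{le:feas}. At $k=0$ all $z_{WV}$ equal the initial guess, and (\ref{eq:rule2}) returns that guess. For any $k$, by (\ref{eq:rule2}), the Cauchy--Schwarz inequality and (\ref{eq:var1}),
\begin{align*}
|z-x(k)|^2&\le\big(|\mu_W-x(k)|+\sqrt{\beta s_W}\big)^2\\
&\le(1+\beta)\big(|\mu_W-x(k)|^2+s_W\big)\\
&=\kappa_n^2\sum_Vw_{WV}|e_{S(W,V)}(k)|^2 .
\end{align*}
This proves (\ref{eq:path}). If the attack is supported in $W$, every $S(W,V)\subseteq W^c$ is attack-free, and Assumption \ref{as:obs} gives (\ref{eq:main}).
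\end{proof}

The proof of (\ref{eq:path}) uses nothing about the plant or the observers. Theorem \ref{th:fusion} therefore holds for any plant with state in $\mathbb R^n$, time-varying or not, and any observers with the stated ISS bounds. Likewise, (\ref{eq:path}) replaces $3$ by $\kappa_n$ for the local and practical observers with process disturbances of \cite{Yang20}.

The first example shows that the factor $3$ cannot be removed by a better analysis of the selection rule. That rule returns $\hat x_J$ for a set $J$ of $p-q$ sensors minimizing $\pi_J=\max_S|\hat x_J-\hat x_S|$, where $S$ ranges over the subsets of $J$ with $p-2q$ elements.

\textbf{Example 1} Let $x^+=x\in\mathbb R$, $C=[1\ 1\ 1]^\top$, $q=1$ and $0<\varepsilon<1/2$. Take $\hat x_{\{i\}}^+=y_i$, take $\hat x_S^+=y_3$ whenever $3\in S$, and take
\begin{equation*}
\hat x_{\{1,2\}}^+=(1-\varepsilon)\hat x_{\{1,2\}}+\varepsilon y_1 .
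\end{equation*}
All these observers have the form (\ref{eq:obs}) and gain $1$. Fix $k$ with $(1-\varepsilon)^k<\varepsilon$. Let $x(0)=\hat x(0)=0$, $a=(0,0,3-3\varepsilon)$ and $m_2=m_3=0$. Let $m_1(j)=-1$ for $j<k-1$ and $m_1(j)=1$ afterwards. At time $k$,
\begin{gather*}
\pi_{\{1,2\}}\ge2-2\varepsilon-(1-\varepsilon)^k>2-3\varepsilon,\\
\pi_{\{1,3\}}=2-3\varepsilon,\qquad\pi_{\{2,3\}}=3-3\varepsilon .
\end{gather*}
The selection rule picks $\{1,3\}$ and has error $3-3\varepsilon$. The error of (\ref{eq:rule})--(\ref{eq:est}) is at most $\kappa_1=1$.

The second example shows the benefit of the full bank when fewer than $q$ sensors are attacked.

\textbf{Example 2} Let $n=2$, $p=5$, $q=2$, $G=0$ and $\rho=0$. Let $A$ be twice the rotation by an angle $\delta\in(0,1)$, and let the rows of $C$ be fixed, pairwise independent unit vectors. Each single sensor gives an observable pair, so Assumption \ref{as:obs} holds.

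For a sensor $i$, take a unit vector $v$ with $C_iv=0$ and the solution $x(j)=A^{j-k}v$. Then $|C_ix(k-l)|\le2^{-l}l\delta\le\delta/2$ for $0\le l\le k$. Noise of size $\delta/2$ can thus keep $y_i=0$ up to time $k$, and an observer started at zero then has error $1$. Letting $k\to\infty$ shows that $\gamma_{\{i\}}\ge2/\delta$. The gain guaranteed by \cite[Theorem 2]{Yang18} is therefore at least $6/\delta$, even if only one sensor is attacked.

If $\card(W)\le1$, however, the bound (\ref{eq:main}) for the full bank involves only sets of two or more sensors. For these, $L_S=-AC_S^\dagger$ gives $\gamma_S=2\|C_S^\dagger\|$, independently of $\delta$. The estimator does not need to know $\card(W)$, and it still tolerates two attacked sensors.

\section{A lower bound on the gain of every estimator}

In this section, we show that the factor in Theorem \ref{th:fusion} is unavoidable, even for estimators that use all the raw measurements.

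\begin{theorem}\label{th:lower}
Let $d,q\ge1$ be integers, $\varepsilon>0$, $B=\lceil\log_2(d+1)\rceil$ and $p=(d+1)q+B$. Each of the following classes contains a plant with $p$ sensors that has properties (i) and (ii) below.

(a) Linear plants with $n=d$, $A=I$ and a periodic output matrix, with periodic Luenberger observers.

(b) Plants (\ref{eq:plant}) with $G=0$ and $n=d(B+1)$, with observers (\ref{eq:obs}).

\noindent The properties are:

(i) Every $S$ with $\card(S)\ge p-2q$ has an observer whose attack-free error is ISS with gain $\gamma_S\le1+\varepsilon$.

(ii) If the error of an estimator is ISS with constants $(\bar c,\bar\lambda,\bar\gamma)$ with respect to $m$ for all attacks satisfying Assumption \ref{as:att}, then $\bar\gamma\ge\kappa_d$.
\end{theorem}

\begin{proof}
\emph{Step 1: the periodic plant.} Let $v_0,\dots,v_d\in\mathbb R^d$ be the vertices of a regular simplex with edge length $2$, centered at the origin. Then
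\begin{equation*}
|v_i|=\kappa_d,\qquad v_l^\top v_i=-\frac2{d+1}\quad(l\ne i),
\end{equation*}
and any $d$ vertices are linearly independent. Give the vertices distinct labels $\sigma_i\in\{-1,1\}^B$. By affine independence, for $b=1,\dots,B$ there are $\ell_b\in\mathbb R^d$ and $h_b\in\mathbb R$ with
\begin{equation*}
\ell_b^\top v_i-h_b=\sigma_{ib},\qquad i=0,\dots,d .
\end{equation*}
Divide the sensors into groups $W_0,\dots,W_d$ of size $q$ and $B$ extra sensors. The plant is $\xi^+=\xi\in\mathbb R^d$, and the \emph{phase} of time $k$ is $k$ modulo $B+1$. At phase $0$, every sensor in $W_l$ reads $Rv_l^\top\xi$, where $R$ is a large constant. At phase $b\ge1$, the $b$-th extra sensor reads $\ell_b^\top\xi$. All other rows of the output matrix are zero.

\emph{Step 2: the observers.} Let $\card(S)\ge p-2q$. Pick one sensor of $S$ from each group that $S$ meets. Let $y'$ and $m'$ collect their outputs and noises, and let $N$ have the corresponding rows $v_l^\top$. At phase $0$, use the update
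\begin{equation*}
\hat\xi^+=\hat\xi+N^\dagger(y'/R-N\hat\xi),
\end{equation*}
with no correction if $N$ has no rows. The error $e=\hat\xi-\xi$ obeys $e^+=(I-N^\dagger N)e+N^\dagger m'/R$. If $S$ meets at least $d$ groups, then $N^\dagger N=I$, and we hold the estimate at all other phases.

Otherwise $S$ misses two whole groups, so $S=(W_i\cup W_j)^c$ for some $i\ne j$, and $S$ contains all the extra sensors. The kernel of $N$ is spanned by the unit vector $u=(v_i-v_j)/2$. Choose $b$ with $\sigma_{ib}\ne\sigma_{jb}$, and exchange $i$ and $j$ if necessary so that $\ell_b^\top u=1$. Let $y''$ and $m''$ be the output and noise of the $b$-th extra sensor. At phase $b$, use
\begin{equation*}
\hat\xi^+=\hat\xi+u(y''-\ell_b^\top\hat\xi),
\end{equation*}
and hold the estimate at the remaining phases. Write $e=\alpha u+e^\perp$ with $u^\top e^\perp=0$. Phase $0$ keeps $\alpha$ and resets $e^\perp$ to $N^\dagger m'/R$. Phase $b$ keeps $e^\perp$ and resets $\alpha$ to $m''-\ell_b^\top e^\perp$.

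In both cases the error dynamics are linear. From any starting phase, the response to the initial error vanishes after $2(B+1)$ steps. The response to the noise is at most $(1+\nu/R)\|m_S\|_k$, where $\nu$ is the maximum of $(1+|\ell_b|)\|N^\dagger\|$ over all $b$ and $N$. Since $\nu$ does not depend on $R$, (i) holds for large $R$.

\emph{Step 3: indistinguishable states.} Consider the following output sequence. At phase $0$, all sensors in all groups report $-2R/(d+1)$. At phase $b\ge1$, the $b$-th extra sensor reports $h_b$. All other entries are zero. For each $i$, this sequence is produced by the state $\xi=v_i$, an attack supported in $W_i$, and the noise that equals $-\sigma_{ib}$ on the $b$-th extra sensor at phase $b$ and is zero elsewhere. This noise satisfies $\|m\|_k\le1$.

An estimator started at zero returns the same value $z$ at time $k$ in all $d+1$ cases. By (\ref{eq:var1}), the average of $|z-v_i|^2$ over $i$ is $|z|^2+\kappa_d^2$. In one of the cases the error is thus at least $\kappa_d$, so
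\begin{equation}\label{eq:low}
\kappa_d\le\bar c\bar\lambda^k\kappa_d+\bar\gamma .
\end{equation}
Letting $k\to\infty$ gives (ii) and completes part (a).

\emph{Step 4: the time-invariant plant.} Let $\xi_0,\dots,\xi_B\in\mathbb R^d$ evolve by $\xi_{b+1}^+=\xi_b$, with indices modulo $B+1$, and take as state
\begin{equation*}
x=(\xi_0,\ \xi_1/R,\ \dots,\ \xi_B/R).
\end{equation*}
At all times, the sensors in $W_l$ read $Rv_l^\top\xi_0$ and the $b$-th extra sensor reads $\ell_b^\top\xi_b$. Define $\hat\xi_{b+1}^+$ by applying the phase-$b$ update of Step 2 to $\hat\xi_b$. This is a time-invariant observer of the form (\ref{eq:obs}), and adding $\rho$ to both plant and observer does not change its error.

Each of the $B+1$ circulating blocks of the error follows the recursion of Step 2 from some starting phase, driven by entries of $m_S$. So the response to the initial error again vanishes after $2(B+1)$ steps. In the coordinates $x$, the response to the noise is at most $(1+B/R)(1+\nu/R)\|m_S\|_k$. This gives (i) for large $R$.

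Finally, for $\rho=0$ and $x(0)=(v_i,0,\dots,0)$, the noise-free outputs are those of the periodic plant with $\xi=v_i$. Moreover, $x(k)=x(0)$ whenever $B+1$ divides $k$. Step 3 gives (\ref{eq:low}) at these times, and (ii) follows.
\end{proof}

Part (a) matches Theorem \ref{th:fusion} in every dimension. Since $\kappa_d\to\sqrt2$, part (b) shows that, for every $q$, the smallest constant that can replace $3$ for all plants covered by \cite[Theorem 2]{Yang18} is exactly $\sqrt2$.

\section{An estimator with the attack-free gain}

The construction in Section IV exploits the fact that $\|m\|_k$ is not a Euclidean norm. Observers designed by matrix inequalities satisfy a stronger, quadratic bound, and we now show that such bounds survive attacks intact.

Fix $\eta>0$ and $\lambda\in(0,1)$. For a vector $e_0$ and a sequence $m$, define $E_k(e_0,m)\ge0$ by
\begin{equation*}
\begin{split}
E_k(e_0,m)^2={}&\eta^2\lambda^{2k}|e_0|^2\\
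&+(1-\lambda^2)\sum_{j=0}^{k-1}\lambda^{2(k-1-j)}|m(j)|^2 .
\end{split}
\end{equation*}
Discounted energies of this kind are standard in moving horizon estimation \cite{Schiller}. The weights on the noise sum to less than one, so
\begin{equation}\label{eq:peak}
E_k(e_0,m)^2\le\eta^2\lambda^{2k}|e_0|^2+\|m\|_k^2 .
\end{equation}

\begin{definition}
For a sensor set $S$, let $\omega_S$ be the least constant such that
\begin{equation*}
|x(k)-x'(k)|\le\omega_SE_k\big(x(0)-x'(0),\,C_S(x-x')\big)
\end{equation*}
for all $k\ge0$, all $\rho$, and all pairs $x,x'$ of solutions of (\ref{eq:plant}) driven by $\rho$. If there is none, $\omega_S=\infty$.
\end{definition}

Enlarging $S$ cannot increase $\omega_S$.

In this section, $W$ and $V$ range over all sets of cardinality at most $q$. Suppose that a finite target gain $g_W\ge0$ is prescribed for each $W$. Let $\phi(j,\xi)$ be the solution of (\ref{eq:plant}) with initial state $\xi$ under the known $\rho$. At time $k$, the explanation $(W,\xi)$ of the data has cost
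\begin{equation*}
Q_k(W,\xi)=E_k\big(\xi-\hat x(0),\,(y-C\phi(\cdot,\xi))_{W^c}\big)^2 .
\end{equation*}
We take as $\hat x(k)$ any point $z$ such that
\begin{equation}\label{eq:balls}
|z-\phi(k,\xi)|^2\le g_W^2Q_k(W,\xi)\quad\text{for all }W,\ \xi .
\end{equation}
These points form a compact convex subset of $\mathbb R^n$.

\begin{theorem}\label{th:exact}
For system (\ref{eq:plant}) and finite numbers $g_W$, the following statements are equivalent.

(a) Some estimator satisfies $|e(k)|\le g_WE_k(e(0),m)$ for every $W$, every attack supported in $W$, and all $x(0)$, $\hat x(0)$, $\rho$, $m$ and $k$.

(b) For every $W$,
\begin{equation}\label{eq:cond}
g_W\ge\max_{V:\,\card(V)\le q}\omega_{(W\cup V)^c} .
\end{equation}

If (b) holds, then (\ref{eq:balls}) is always feasible, and under attacks supported in $W$ the resulting estimator satisfies
\begin{equation}\label{eq:energy}
|e(k)|\le g_WE_k(e(0),m_{W^c}).
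\end{equation}
\end{theorem}

\begin{proof}
Assume (a). We use a quantitative form of the usual splitting of $2q$ sensors into two attacked sets \cite{Fawzi}. Fix $W$, $V$, a time $k$ and two solutions $x,x'$ with the same $\rho$, and put $S=(W\cup V)^c$. Give the estimator the initial guess $x'(0)$ and, before time $k$, outputs equal to those of $x$ on $V\setminus W$ and to those of $x'$ elsewhere.

These data arise from $x'$ with no noise, no initial error and an attack supported in $V$. As $g_V$ is finite, $\hat x(k)=x'(k)$. They also arise from $x$ with an attack supported in $W$ and a noise that equals $C_S(x'-x)$ on $S$ before time $k$ and is zero otherwise. Hence
\begin{equation*}
|x'(k)-x(k)|\le g_WE_k\big(x'(0)-x(0),\,C_S(x'-x)\big).
\end{equation*}
Thus $\omega_S\le g_W$, which is (b).

Assume (b), and fix $k$ and the data. Let $\mathcal H$ be $\mathbb R^n\times(\mathbb R^p)^k$ with the Hilbert norm $E_k$. Define $\zeta(W,\xi)\in\mathcal H$ as the pair consisting of $\xi-\hat x(0)$ and the sequence $y(j)-C\phi(j,\xi)$, $j<k$, with the entries in $W$ set to zero. Then $\|\zeta(W,\xi)\|^2=Q_k(W,\xi)$.

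Consider $\zeta=\zeta(W,\xi)$ and $\zeta'=\zeta(V,\xi')$, and put $S=(W\cup V)^c$. The first component of $\zeta-\zeta'$ is $\xi-\xi'$. In its entries indexed by $S$ the measurements cancel, leaving $-C_S(\phi(\cdot,\xi)-\phi(\cdot,\xi'))$. By (\ref{eq:cond}), $\omega_S$ is at most both $g_W$ and $g_V$. Therefore
\begin{equation*}
|\phi(k,\xi)-\phi(k,\xi')|\le\min\{g_W,g_V\}\,\|\zeta-\zeta'\| .
\end{equation*}
To handle the different gains together, define $h(W,\xi)\in L^2([0,\infty);\mathcal H)$ as the function equal to $\zeta(W,\xi)$ on $[0,g_W^2]$ and to zero afterwards. Then $\|h(W,\xi)\|^2=g_W^2Q_k(W,\xi)$. Integrating only over the shorter of the two intervals gives
\begin{equation*}
\|h(W,\xi)-h(V,\xi')\|\ge\min\{g_W,g_V\}\,\|\zeta-\zeta'\| .
\end{equation*}
Lemma \ref{le:balls}(b), applied to the points $\phi(k,\xi)$ and the vectors $h(W,\xi)$, now shows that (\ref{eq:balls}) is feasible. At $k=0$, the choice $\xi=\hat x(0)$ forces $z$ to equal the initial guess.

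If the attack is supported in $W$, then $Q_k(W,x(0))=E_k(e(0),m_{W^c})^2$. Taking $\xi=x(0)$ in (\ref{eq:balls}) gives (\ref{eq:energy}), and hence (a).
\end{proof}

The proof is also valid for $q=0$. Applied to the plant with sensor set $S$, it identifies $\omega_S$ as the optimal attack-free gain from $E_k$ to $|e(k)|$. Thus, when these gains are finite for $\card(S)=p-2q$, the optimal gain under an attack on $W$ is the optimal attack-free gain after deleting $W$ and the worst $q$ further sensors. Equality in (\ref{eq:cond}) is attained for all $W$ by one estimator, so there is no trade-off between attacked sets. The optimal worst-case gain is $\max_{\card(S)=p-2q}\omega_S$.

We now return to ISS bounds.

\begin{assumption}\label{as:lmi}
There are $\lambda\in(0,1)$, $c\ge1$ and $\gamma>0$ with the following property. For every $S$ with $\card(S)=p-2q$, there are an observer (\ref{eq:obs}) and a matrix $P_S$ with $I\le P_S\le c^2I$ such that, whenever $a_S=0$,
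\begin{equation}\label{eq:diss}
(e_S^+)^\top P_Se_S^+\le\lambda^2e_S^\top P_Se_S+(1-\lambda^2)\gamma^2|m_S|^2 .
\end{equation}
\end{assumption}

The matrices $P_S$ need not be equal. Assumption \ref{as:lmi} holds if the inequalities of \cite[Proposition 1]{Yang18} are feasible for each $S$ with the same parameter $c_3=1-\lambda^2$ and any incremental multipliers for $f$. One divides each Lyapunov matrix by its least eigenvalue and takes as $\gamma$ the largest certified gain $\sqrt{\mu\mu_1}$. For $G\ne0$, the multiplier must encode more than monotonicity, for instance an upper slope bound. Indeed, a multiplier with zero lower right block creates a zero diagonal block in those inequalities, which forces $PG=0$.

\begin{corollary}\label{co:lmi}
Let Assumptions \ref{as:att} and \ref{as:lmi} hold, and set $\eta=c/\gamma$ and $g_W=\gamma$ for all $W$. Then (\ref{eq:balls}) is feasible, and the resulting estimator satisfies
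\begin{equation}\label{eq:one}
|e(k)|\le c\lambda^k|e(0)|+\gamma\|m\|_k .
\end{equation}
Further, let $T$ be a positive integer with $\vartheta=c\lambda^T<1$. If, for $k\ge T$, the rule (\ref{eq:balls}) is applied only to the last $T$ samples, with initial guess $\hat x(k-T)$, then
\begin{equation}\label{eq:window}
|e(k)|\le c\,\vartheta^{\lfloor k/T\rfloor}|e(0)|+\frac{\gamma}{\sqrt{1-\vartheta^2}}\|m\|_k .
\end{equation}
\end{corollary}

\begin{proof}
Let $\card(S)=p-2q$, and let $x,x'$ be solutions with the same $\rho$. Started at $x'(0)$ and fed with $C_Sx'$, the observer (\ref{eq:obs}) reproduces $x'$. Regard $x$ as the true state and $C_S(x'-x)$ as the noise. Iterating (\ref{eq:diss}) gives $\omega_S\le\gamma$. The same bound follows for larger sets, so (\ref{eq:cond}) holds. Now (\ref{eq:energy}) and (\ref{eq:peak}) yield
\begin{equation*}
|e(k)|^2\le c^2\lambda^{2k}|e(0)|^2+\gamma^2\|m\|_k^2,
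\end{equation*}
which implies (\ref{eq:one}). For the windowed estimator this inequality holds for $k<T$. For $k\ge T$, applying it on the window gives $|e(k)|^2\le\vartheta^2|e(k-T)|^2+\gamma^2\|m\|_k^2$. Iterating and taking square roots proves (\ref{eq:window}).
\end{proof}

The constants in (\ref{eq:one}) are exactly those that (\ref{eq:diss}) certifies without attacks. For nonlinear plants, (\ref{eq:balls}) has $n$ unknowns but infinitely many constraints, and checking them is a global optimization over $\xi$. We make no claim about its running time. For linear plants, the estimator has an exact recursive form, based on least-squares filters of the kind used in set-membership estimation \cite{Bertsekas}. Compare the static semidefinite program of \cite{MoMurray}, which needs a noise bound.

\begin{proposition}
Let $G=0$. For each $W$, put $J=W^c$, start from $z_W=\hat x(0)$, $\Sigma_W=\eta^{-2}I$, $\tau_W=0$, and iterate
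\begin{align*}
z_W^+&=A(z_W+\Pi C_J^\top\Omega^{-1}\iota)+\rho,\\
\Sigma_W^+&=A(\Pi-\Pi C_J^\top\Omega^{-1}C_J\Pi)A^\top,\\
\tau_W^+&=\lambda^2\tau_W+\iota^\top\Omega^{-1}\iota,
\end{align*}
where $\Pi=\lambda^{-2}\Sigma_W$, $\Omega=(1-\lambda^2)^{-1}I+C_J\Pi C_J^\top$ and $\iota=y_J-C_Jz_W$. For positive $g_W$, condition (\ref{eq:balls}) is equivalent to the linear matrix inequalities
\begin{equation}\label{eq:sdp}
\begin{bmatrix}g_W^2\tau_W&(z-z_W)^\top\\ z-z_W&I-g_W^{-2}\Sigma_W\end{bmatrix}\ge0\quad\text{for all }W .
\end{equation}
\end{proposition}

\begin{proof}
Fix $W$. The cost is a strongly convex quadratic in $\xi$, say $Q_k=\tau+(\xi-\xi^*)^\top D^{-1}(\xi-\xi^*)$ with $D>0$. It obeys
\begin{equation*}
Q_{k+1}=\lambda^2Q_k+(1-\lambda^2)|y_J(k)-C_J\phi(k,\xi)|^2 .
\end{equation*}
Completing the square and using the matrix inversion lemma shows by induction that, at time $k$, $\tau_W=\tau$, $z_W=\phi(k,\xi^*)$ and $\Sigma_W=A^kD(A^k)^\top$.

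Put $\xi=\xi^*+D^{1/2}v/g_W$, $M=A^kD^{1/2}/g_W$ and $\Delta=z-z_W$. The constraints (\ref{eq:balls}) for this $W$ become $|\Delta-Mv|^2\le g_W^2\tau_W+|v|^2$ for all $v$. By scaling and continuity, this is equivalent to
\begin{equation*}
|t\Delta-Mv|^2\le g_W^2\tau_Wt^2+|v|^2\quad\text{for all }t\in\mathbb R,\ v .
\end{equation*}
By a Schur complement, the latter is equivalent to
\begin{equation*}
\begin{bmatrix}g_W^2\tau_W&0&\Delta^\top\\0&I&-M^\top\\ \Delta&-M&I\end{bmatrix}\ge0 .
\end{equation*}
Eliminating the middle block and using $MM^\top=g_W^{-2}\Sigma_W$ gives (\ref{eq:sdp}).
\end{proof}

\section{Conclusion}

For a fixed set of at most $q$ attacked sensors, a bank of ISS observers on $p-2q$ sensors can be fused by a convex program at the cost of a factor $\sqrt{2n/(n+1)}$, in place of the factor $3$ of \cite{Yang18}. This factor is optimal in every dimension when periodic plants are allowed, and its limit $\sqrt2$ is the optimal dimension-free factor for time-invariant plants. For discounted energy criteria, $q$ attacks cost exactly as much as the loss of the worst $2q$ sensors, so ISS gains certified by quadratic inequalities with a common decay rate are preserved. Both estimators still enumerate the candidate attacked sets. We leave open the best factor for time-invariant plants of a given dimension, and an efficient implementation of (\ref{eq:balls}) for nonlinear plants.

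\end{document}
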